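\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\iT}{^{-\mathrm T}}
\newcommand{\E}{\mathrm E}
\newcommand{\R}{\mathbb R}
\newcommand{\wh}{\widehat}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cU}{\mathcal U}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}

\title{\bf Multi-Study Factor Model with Unknown Study-Specific Links: How Many Common Variables Does Integration Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-study factor models separate the variation that studies share from the variation specific to each. Their theory usually takes the measurement of a variable to be known, or the same in all studies. We give every variable in every study its own unknown increasing link, let the factor distributions differ, and let the studies have only $b$ variables in common. For $S$ studies with $k\ge2$ shared factors, $q_s\ge1$ specific factors, generic loadings and no covariates, we locate the threshold for recovering the shared factors at
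\[
b=k+1+\frac{k}{k-1}\max\Big\{\max_s q_s,\ \frac{\sum_sq_s}{S-1}\Big\},
\]
leaving at most two values of $b$ undecided. Below it, different factors generate identical data. Above it, a polynomial-time estimator has mean squared error $\nu^{-1+o(1)}$ with high probability, where $\nu$ is the smallest sample size or dimension of a study, and the exponent is minimax optimal. The upper bound assumes fixed numbers of studies and factors, polynomially related sample sizes and dimensions, bounded nondegenerate loadings, analytic links whose slopes decay at most exponentially, and factor densities comparable to normal mixtures. It extends to covariates and covers Poisson counts with overdispersion of unknown law. With one shared factor, no fixed $b$ suffices. If the loadings then have a bounded density that is bounded below near the origin, and $b$ grows polynomially, the rate is $\nu^{-1}+b^{-2}$ up to a factor $\nu^{o(1)}$.
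\end{abstract}

\noindent{\it Keywords:} Multi-study; Count data; Identifiability; Unknown link; High-dimensional factor analysis.

\section{Introduction}

The purpose of analyzing several studies together is to learn which patterns recur and which belong to one study alone. Multi-study factor analysis \citep{devito} makes this precise through a shared loading matrix and a specific loading matrix for each study. The decomposition is meaningful only if differences in measurement are not mistaken for differences in the underlying factors.

This risk is acute for sequencing data. Depth, overdispersion and dropout change from gene to gene and from study to study, and different platforms may record only a few of the same genes \citep{stabmap}. \citet{liuzhong} introduced MultiCOAP, a multi-study Poisson factor model with covariates and a normal error whose variance depends on the study. For $p$ variables and sample sizes $n_s$, they showed that its variational estimator converges to the maximizer of the expected variational objective when $p^4=o(\min_sn_s)$. Their model already has a feature that linear models lack: the mean of a transformed count is a \emph{different} nonlinear function of the linear predictor in each study. This raises the question of whether shared factors can be recovered when these functions are unknown.

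Several lines of work bear on the question. For linear models, \citet{chandra} and \citet{gu} study the separation of shared from specific structure, and \citet{mauri} recover both kinds of factors as the sample sizes and the dimension diverge. \citet{moran} prove identifiability for a nonlinear model with anchor features and one decoder for all studies. \citet{caoma} obtain optimal rates for batch correction in a mixture model. Within a single study, factor analysis under unknown monotone transformations goes back to \citet{kruskal}, and \citet{lyufu} show that such transformations can be removed from noiseless data up to an affine map of each variable. That remaining ambiguity is the obstacle to integration. It multiplies each row of each study's loading matrix by its own unknown number, after which the column spaces of different studies need not intersect at all.

We seek a theory that allows (a) an unknown link for each variable in each study; (b) unknown noise laws; (c) factor distributions that vary across studies; (d) more variables than samples; and (e) few common variables. Our main contribution is to determine, up to rounding, how many common variables with generic loadings are needed (Theorem~\ref{th:id}). The sufficient condition allows covariates, and the necessary condition is for models without them. With at least two shared factors, the answer is linear in the numbers of factors. With one, no fixed number is enough. Second, under the regularity conditions of Section~\ref{sec:asy}, we estimate the true factors at the minimax rate up to a subpolynomial factor (Theorems~\ref{th:rate} and~\ref{th:low}). Third, we find the corresponding rate for one shared factor with random loadings (Theorem~\ref{th:one}). Fourth, we select all latent dimensions consistently (Theorem~\ref{th:sel}).

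The argument views each variable as a point in projective space and asks when several point configurations have a common projection. For two studies with two shared factors and one specific factor each, this is the geometry of the seven- and eight-point algorithms of computer vision \citep{longuet,hartley,flatland}. For general dimensions and any number of studies, we adapt the stress method of \citet{connelly} from rigidity theory.

Section~\ref{sec:model} presents the model, the threshold and the estimator, and Section~\ref{sec:asy} gives the rates. Sections~\ref{sec:alg} and~\ref{sec:sel} cover computation and model selection. Section~\ref{sec:dis} lists what remains open. All proofs are in the Appendices.

\section{Model and estimation}\label{sec:model}

Study $s\in\{1,\dots,S\}$, $S\ge2$, records $p_s$ variables $x_{sij}$ and a covariate vector $z_{si}\in\R^d$ on $n_s$ individuals. The first $b$ variables are common to all studies. Let $y_{sij}\in[0,1]$ be a fixed transformation of $x_{sij}$; for counts we take $y_{sij}=x_{sij}/(1+x_{sij})$. Given all covariates and factors, the $y_{sij}$ are independent, with
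\begin{align}
&\E(y_{sij}\mid\text{covariates and factors})=m_{sj}(\eta_{sij}),\label{eq:m}\\
&\eta_{sij}=z_{si}\T\beta_{sj}+f_{si}\T\alpha_{sj}+h_{si}\T\gamma_{sj},\qquad
(\beta_{sj},\alpha_{sj})=(\beta_j,\alpha_j)\ \text{ for }j\le b.\label{eq:eta}
\end{align}
Here $f_{si}\in\R^q$ is the shared factor, $h_{si}\in\R^{q_s}$ is the specific factor, and $q,q_s\ge1$. The links $m_{sj}$ are increasing, unknown and unrelated to each other. They absorb all intercepts. MultiCOAP, with normalization factors constant within each study, is a special case in which $b=p_s=p$.

Let $V\in\R^{d\times d_0}$ be an orthonormal basis of the span of the $\beta_{sj}$, and put
\[
g_{si}=\begin{pmatrix}V\T z_{si}\\ f_{si}\end{pmatrix},\quad
\theta_{sj}=\begin{pmatrix}V\T\beta_{sj}\\ \alpha_{sj}\end{pmatrix},\quad
u_{si}=\begin{pmatrix}g_{si}\\ h_{si}\end{pmatrix},\quad
w_{sj}=\begin{pmatrix}\theta_{sj}\\ \gamma_{sj}\end{pmatrix}.
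\]
Then $\eta_{sij}=w_{sj}\T u_{si}$, and $\theta_{sj}=\theta_j$ for $j\le b$. We call $k=d_0+q$ the shared dimension and write $r_s=k+q_s$. Without covariates, $k=q$. The symbol $\|\cdot\|$ is the Euclidean or Frobenius norm.

\subsection{Identifiability conditions}

Each study on its own determines $w_{sj}$ at best up to a linear map and a positive multiplier that depends on $j$. For $k\times r_s$ matrices $P_s$ of rank $k$ and numbers $a_{sj}>0$, define
\begin{equation}\label{eq:R}
R(P,a)=\max_{s\ge2,\ j\le b}\|P_1w_{1j}-a_{sj}P_sw_{sj}\|.
\end{equation}
We call $P=(P_1,\dots,P_S)$ an \emph{alignment} if $R(P,a)=0$ for some $a$. Let $D_s=(I_k,0)\in\R^{k\times r_s}$. The alignments $P_s=\tau_sHD_s$, with $H$ invertible, $\tau_1=1$ and $\tau_s>0$, are \emph{trivial}. Let $\Delta(P)=\inf_{H,\tau}\max_s\|P_s-\tau_sHD_s\|$. We use two conditions.
\begin{itemize}
\item[(A1)] The vectors $(z_{si},f_{si},h_{si})$ are independent, and identically distributed within a study. The three blocks have mean zero and positive definite covariances, and are mutually uncorrelated. They are normalized by $\cov(h_{si})=I_{q_s}$, $\cov(f_{1i})=I_q$ and $\E\|f_{si}\|^2=q$.
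\item[(A2)] There are $M\ge1$ and $\zeta\ge0$ such that, for every $\Lambda\ge1$,
\[
\Delta(P)\le M\Lambda^M\{R(P,a)+\zeta\}
\]
whenever all $a_{sj}$ and all singular values of the $P_s$ lie in $[1/\Lambda,\Lambda]$.
\end{itemize}
Condition (A1) lets the distribution and the covariance of the shared factor vary across studies. Condition (A2) with $\zeta=0$ says that all alignments are trivial, and stably so. It involves only the common loadings $(\theta_j,\gamma_{1j},\dots,\gamma_{Sj})_{j\le b}$, and it survives the addition of further common variables. Theorem~\ref{th:rate} shows that it makes the factors consistently estimable, which is the notion of identifiability used for large factor models by \citet{chen}.

The next theorem says when (A2) holds. ``Generic'' means outside a proper algebraic subset, and hence outside a null set. Write
\[
\Gamma(t_1,\dots,t_S)=\max\Big\{\max_st_s,\ \frac{\sum_st_s}{S-1}\Big\},\qquad \ell_s=\frac{kq_s}{k-1}\quad(k\ge2).
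\]

\begin{Theorem}\label{th:id}
(i) If $k\ge2$ and
\[
b>k+1+\Gamma(\lceil\ell_1\rceil,\dots,\lceil\ell_S\rceil),
\]
then generic common loadings satisfy (A2) with $\zeta=0$ and with $M$ depending on those loadings.

(ii) Suppose that there are no covariates, (A1) holds, and the common loadings are generic. If $k=1$, or if $k\ge2$ and
\[
b<k+1+\Gamma(\ell_1,\dots,\ell_S),
\]
then the same data follow a second model of the form \eqref{eq:m}--\eqref{eq:eta}, with the same dimensions and satisfying (A1). Its shared factors $f'_{si}$ are different: no orthogonal $O$ gives $f'_{si}=Of_{si}$ almost surely in all studies.
\end{Theorem}

The two bounds differ by less than two, so at most two values of $b$ are undecided. They coincide when $k-1$ divides every $q_s$, in particular when $k=2$. The second model in (ii) comes from an arbitrarily small linear change of the factors and a rescaling of the arguments of the links. It therefore inherits Conditions (C2)--(C4) below, with a larger $M$.

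For comparison, suppose the links were known. The $b\times r_s$ loading matrices generically have full column rank, with column spaces meeting only in the shared one, exactly when $b\ge k+\Gamma(q_1,\dots,q_S)$. Thus, up to rounding, ignorance of all the links costs $1+\Gamma(q_1,\dots,q_S)/(k-1)$ additional variables. \citet{liuzhong} selected $(q,q_1,q_2)=(6,9,3)$ for their case-control data. For these dimensions without covariates, known links need 18 common genes. With unknown links, 23 suffice and 21 do not.

\subsection{Estimation}\label{sec:est}

Put
\[
\nu=\min_s\min(n_s,p_s),\qquad L=\lceil\exp\{(\log\nu)^{2/3}\}\rceil,
\]
so that every fixed power of $L$ is $\nu^{o(1)}$. The latent dimensions are treated as known until Section~\ref{sec:sel}.

We first process each study separately, as described in Section~\ref{sec:alg}. This gives standardized scores $\wh u_{si}\in\R^{r_s}$, loadings $\wh w_{sj}\in\R^{r_s}$ and linearized responses $\wh\eta_{sij}$.

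We then align the studies. Let $\wh R$ be \eqref{eq:R} with $\wh w_{sj}$ in place of $w_{sj}$. Let $\wh P$ minimize $\wh R(P,a)$ over $a_{sj}\in[L^{-5},L^5]$ and over matrices $P_s$ with entries in $\nu^{-1}\mathbb Z$ and singular values in $[1/L,L]$. With $N_s$ an orthonormal basis of $\ker\wh P_s$, set
\begin{equation}\label{eq:gh}
\wh g_{si}=(\wh P_s\wh P_s\T)^{-1}\wh P_s\wh u_{si},\qquad \wh h_{si}=N_s\T\wh u_{si}.
\end{equation}

Finally, we remove the covariates. Let $e_{si}$ be the least squares residual of $\wh g_{si}$ on $(1,z_{si})$ in study $s$. Let the columns of $\wh K$ be the $q$ leading eigenvectors of the sample covariance of the $e_{1i}$, each multiplied by the square root of its eigenvalue. Define $\wh f_{si}$ as $(\wh K\T\wh K)^{-1}\wh K\T e_{si}$, rescaled in each study so that $n_s^{-1}\sum_i\|\wh f_{si}\|^2=q$. Regressing $\wh\eta_{sij}$ on $(1,z_{si},\wh f_{si},\wh h_{si})$ gives $(\wh\beta_{sj},\wh\alpha_{sj},\wh\gamma_{sj})$.

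\section{Asymptotic analysis}\label{sec:asy}

Let $\nu\to\infty$ with $S,d,q,q_s$ and a constant $M$ fixed. Call $(j_0,\dots,j_{r_s})$ a \emph{good tuple} of study $s$ if any $r_s$ of $w_{sj_0},\dots,w_{sj_{r_s}}$ have determinant at least $1/M$ in absolute value.
\begin{description}
\item[(C1)] (A1) and (A2) hold with $\zeta\le\nu^{-1/M}$, and $n_s,p_s\le\nu^M$.
\item[(C2)] $\|w_{sj}\|\le M$, $\E\|z_{si}\|^4\le M$, and the eigenvalues of $\cov(z_{si})$ are at least $1/M$. The density of $u_{si}$ lies between $1/M$ and $M$ times an average of at most $M$ normal densities, whose means have norm at most $M$ and whose covariances have eigenvalues in $[1/M,M]$.
\item[(C3)] Each $m_{sj}$ extends holomorphically to the strip $|\mathrm{Im}\,t|<1/M$, where it is bounded by $M$. For real $t$, $m_{sj}'(t)\ge M^{-1}e^{-M|t|}$.
\item[(C4)] In each study, at least a fraction $1/M$ of the $p_s^{r_s+1}$ tuples are good.
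\end{description}
Condition (C1) allows the dimension to be any fixed power of the sample size. By Theorem~\ref{th:id}(i), when $k\ge2$, a fixed set of generic common variables supplies (A2) with $\zeta=0$, whatever the other loadings are. Condition (C2) covers normal factors and clustered cell populations. Condition (C4) is a pervasiveness condition, and it allows a large fraction of the variables to have zero loadings.

Condition (C3) covers overdispersed counts. Suppose that, given an independent error $\varepsilon$, $x$ is Poisson with mean $e^{t+\varepsilon}$. Then
\[
m(t)=\E\frac{x}{1+x}=\E\int_0^1\{1-\exp(-ve^{t+\varepsilon})\}\,dv.
\]
This function is holomorphic and bounded by 2 on $|\mathrm{Im}\,t|<\pi/2$, and $m'(t)\ge(2e)^{-1}\E e^{-|t+\varepsilon|}$. So (C3) holds for arbitrary laws of $\varepsilon$, varying with $s$ and $j$, provided each gives a fixed positive probability to a fixed bounded interval. This includes log-normal and negative binomial overdispersion. Independent zero inflation only multiplies $m$ by a constant.

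\begin{Theorem}\label{th:rate}
Under (C1)--(C4), there is a constant $C$, depending only on $M$ and the fixed dimensions, with the following property. With probability tending to one, there are orthogonal matrices $O,O_1,\dots,O_S$ and numbers $c_{sj}\in[L^{-3},L^2]$ such that
\begin{align*}
\max_s\frac1{n_s}\sum_i\big(\|\wh f_{si}-Of_{si}\|^2+\|\wh h_{si}-O_sh_{si}\|^2\big)&\le L^C(\nu^{-1}+\zeta^2),\\
\max_{s,j}\big\|c_{sj}^{-1}(\wh\beta_{sj},\wh\alpha_{sj},\wh\gamma_{sj})-(\beta_{sj},O\alpha_{sj},O_s\gamma_{sj})\big\|^2&\le L^C(\nu^{-1}+\zeta^2).
\end{align*}
\end{Theorem}

One matrix $O$ serves all studies, so their individuals are placed in a common coordinate system. The targets are the true factors and loadings. A multiplier for each variable is unavoidable, since it can be absorbed in the link. It changes neither the signs nor the ranking of the covariate effects on that variable. If one covariate has known coefficient one, as a logarithmic normalization factor does, dividing by its estimated coefficient removes $c_{sj}$.

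For the lower bounds, define the loss
\[
\mathrm{Er}(\wh f)=\min_{O\text{ orthogonal}}\ \max_s\frac1{n_s}\sum_i\|\wh f_{si}-Of_{si}\|^2.
\]

\begin{Theorem}\label{th:low}
Consider a model satisfying (C1)--(C4) with no covariates, standard normal $u_{si}$, and Poisson counts with means $\exp(\eta_{sij}+\varepsilon_{sij})$, where the $\varepsilon_{sij}$ are independent $N(0,1)$. There are a constant $c>0$ and a second model, obtained by multiplying the arguments of the links in one study by a number in $[1,2]$, such that for large $\nu$ every estimator has $\mathrm{Er}(\wh f)\ge c/\nu$ with probability at least $1/3$ under one of the two models.
\end{Theorem}

Hence Theorem~\ref{th:rate} is optimal for the shared factors, up to $\nu^{o(1)}$, when $\zeta=0$. If the $n_s$ are of the same order, the proof can rescale all studies at once. The bound then holds even when the Poisson log-normal link is known.

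With one shared factor, the studies are tied together only by the signs of the $\alpha_j$. Signs become informative when many loadings are close to zero.

\begin{Theorem}\label{th:one}
Let $k=q=1$, $b\ge\nu^{1/M}$ and $n_s,p_s\le\nu^M$, and assume (A1) and (C2)--(C4). Let $(\alpha_j,\gamma_{1j},\dots,\gamma_{Sj})$, $j\le b$, be drawn independently from a density that is at most $M$, vanishes outside the ball of radius $M$, and is at least $1/M$ on the ball of radius $1/M$, both balls being centered at the origin. With probability tending to one over this draw, and after enlarging $M$, the following hold.

(i) Condition (C1) holds with $\zeta=(\log b)^2/b$. Hence $\mathrm{Er}(\wh f)\le L^C(\nu^{-1}+b^{-2})$ with probability tending to one.

(ii) The same data follow a second model satisfying (C1)--(C4) with this $\zeta$. For a constant $c>0$, every estimator has $\mathrm{Er}(\wh f)\ge c/(b\log b)^2$ with probability at least $1/3$ under one of the two models.
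\end{Theorem}

In this setting, the rate $\nu^{-1+o(1)}$ takes about $\sqrt\nu$ common variables. With two shared factors, or one shared factor and a nonzero covariate effect, a fixed number of generic common variables is enough.

\section{Algorithm}\label{sec:alg}

We now describe the computation within one study and drop the index $s$. For $v\in\R^n$, let $\|v\|_n$ be its root mean square and $\sd(v)$ that of its centered version. For a subspace $\cU$ of centered vectors, let $\dist(v,\cU)=\min_{v'\in\cU}\sd(v-v')$. Let $\Phi$ be the set of functions on $[0,1]$ that vanish at 0 and have all difference quotients in $[1/L,L]$. Functions act on vectors entrywise, and $y_j=(y_{ij})_{i\le n}$.

Split the variables into two sets by fair coins, and run Steps 1--3 with each set as $\cH$.
\begin{enumerate}
\item Compute the best rank-$L$ approximation of $(y_j)_{j\in\cH}$ and clip it to $[0,1]$. Call its columns $\wh\mu_j$.
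\item Draw $L$ tuples independently and uniformly from $\cH^{r+1}$. For each tuple and each choice of signs, minimize $\sd\{\sum_{l=0}^r\pm\phi_l(\wh\mu_{j_l})\}$ over $\phi_l\in\Phi$. The centered vectors $\phi_l(\wh\mu_{j_l})$, $1\le l\le r$, span a candidate subspace. Keep the candidate $\wh\cU$ that minimizes
\[
Q(\cU)=\frac1{|\cH|}\sum_{j\in\cH}\min_{\phi\in\Phi}\dist\{\phi(\wh\mu_j),\cU\}^2.
\]
Let $\wh U$, with rows $\wh u_i\T$, be a basis of $\wh\cU$ with $\wh U\T\wh U=nI$.
\item Let $\bar u_i$ be the projection of $\wh u_i$ onto the ball of radius $\log\nu$. For $j\notin\cH$, regress $y_j$ on all polynomials in $\bar u_i$ of degree at most $\lceil(\log\nu)^3\rceil$. Clip the fitted vector to $[0,1]$ and call it $\widetilde\mu_j$.
\item Retain $\wh\cU$ and $\wh U$ from the first set. For every $j$, let $\wh\phi_j\in\Phi$ minimize $\dist\{\phi(\widetilde\mu_j),\wh\cU\}$. Put $\wh\eta_j=\wh\phi_j(\widetilde\mu_j)$ and $\wh w_j=\wh U\T\wh\eta_j/n$.
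\end{enumerate}

Step 1 exploits the low approximate rank of smooth kernels, as in \citet{xu}. Step 2 is a constrained form of the smallest additive principal component of \citet{donnell}, and rests on the functional equation used by \citet{lyufu}. The criterion $Q$ is a version of that of \citet{kruskal}. Steps 3 and 4 make \emph{every} loading accurate. This is needed because the alignment may depend on only a few of them.

Each minimization over $\Phi$ is a convex quadratic program in the values of the functions at the data points. In the alignment step, the best $a_{sj}$ for given $P$ is a clipped least squares coefficient, and $P$ ranges over at most $(2L\nu+1)^{k\sum_sr_s}$ points. For fixed latent dimensions, the whole procedure therefore uses polynomially many quadratic programs and matrix decompositions.

\section{Model selection}\label{sec:sel}

One threshold, $t_\nu=\exp\{-(\log\nu)^{5/6}\}$, selects all dimensions. Let $\wh r_s$ be the smallest $r\ge2$ for which Step 2, on the first set of variables, gives $Q(\wh\cU)\le t_\nu$. Let $\wh k$ be the largest number of rows, at most $\min_s\wh r_s$, for which the minimum of $\wh R$ is at most $t_\nu$. Let $\wh q$ be the number of eigenvalues of the sample covariance of the $e_{1i}$ that exceed $t_\nu$. Put $\wh q_s=\wh r_s-\wh k$ and $\wh d_0=\wh k-\wh q$.

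\begin{Theorem}\label{th:sel}
Under (C1)--(C4), with probability tending to one, $\wh q=q$, $\wh d_0=d_0$ and $\wh q_s=q_s$ for all $s$.
\end{Theorem}

\section{Discussion}\label{sec:dis}

Under the stated conditions, separating shared from specific factors does not require a model for how each study measures its variables. Two shared dimensions and a small number of generic common variables are enough, and the exponent of the optimal rate is unchanged.

Several questions remain. Theorem~\ref{th:id} leaves a rounding gap. Its necessary condition concerns models without covariates in which $\cov(f_{si})$ may vary with $s$, and further restrictions could lower the threshold. We have not removed the factor $\nu^{o(1)}$ or derived limiting distributions, and our bounds are governed by the smallest study. The paper is theoretical and reports no numerical experiments. The exponent of the grid search grows with the latent dimensions, so applications will need a faster alignment step.

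\appendix
\section{Proof of Theorem~\ref{th:id}}

In this appendix, $j\le b$ unless stated otherwise. For $C_s\in\R^{k\times r_s}$, $e_{sj}\in\R$ and $x_j\in\R^k$, consider the linear map
\[
\cL(C,e,x)=(C_sw_{sj}+e_{sj}\theta_j+x_j)_{s\le S,\,j\le b}.
\]
Its kernel always contains the \emph{trivial} elements
\[
C_s=(H+\tau_sI)D_s,\qquad e_{sj}=e_j-\tau_s,\qquad x_j=-(H+e_jI)\theta_j,
\]
where $\tau_1=0$ and $H$, the other $\tau_s$ and the $e_j$ are arbitrary. They form a space of dimension $k^2+S-1+b$. A \emph{stress} is an array of vectors $\lambda_{sj}\in\R^k$ orthogonal to the range of $\cL$. Equivalently,
\begin{equation}\label{eq:stress}
\lambda_{sj}\T\theta_j=0,\qquad\sum_s\lambda_{sj}=0,\qquad\sum_j\lambda_{sj}w_{sj}\T=0.
\end{equation}

\begin{Lemma}\label{lem:stress}
Under the hypothesis of Theorem~\ref{th:id}(i), generic loadings have two properties: (a) the kernel of $\cL$ contains only trivial elements; (b) for each $s$, the vectors $\lambda_{sj}$, taken over all $j$ and all stresses, span $\R^k$.
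\end{Lemma}

\begin{proof}
It suffices to exhibit one configuration satisfying (a) and, for $s=1$, (b). Indeed, (a) says that $\cL$ has the largest possible rank, which is a Zariski-open condition. Where a corresponding minor is nonzero, Cramer's rule gives a basis of stresses that is rational in the loadings, so (b) is Zariski-open there as well. The other studies follow by relabeling.

\emph{Construction.} Let $\theta_1,\dots,\theta_k$ be the coordinate vectors and $\theta_{k+1}=\mathbf1$. Call these $k+1$ variables the base. Give the other $b'=b-k-1$ variables generic $\theta_j$. The integers $b'-\lceil\ell_s\rceil$ are positive and sum to at least $b'+1$. We can therefore cover the non-base variables by sets $J_s$ of these sizes, with some variable $j_*$ in $J_1\cap J_2$. Put $\gamma_{sj}=0$ on the base and on $J_s$.

Let $\bar J_s$ be the set of the remaining $\lceil\ell_s\rceil$ variables, and let $t=\lceil\ell_s\rceil-q_s$. The definition of $\ell_s$ gives $kt\ge|\bar J_s|$. Take generic $\rho_j\in\R^t$ for $j\in\bar J_s$. The matrices $\theta_j\rho_j\T$ are then linearly independent, because this is true when they are distinct matrix units. Since $|\bar J_s|-t=q_s$, we can choose $\gamma_{sj}$, $j\in\bar J_s$, that span $\R^{q_s}$ and satisfy $\sum_{j\in\bar J_s}\gamma_{sj}\rho_j\T=0$. For $B\in\R^{k\times q_s}$, this choice ensures that
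\begin{equation}\label{eq:resect}
B\gamma_{sj}\in\R\theta_j\ \text{ for all }j\in\bar J_s\quad\Longrightarrow\quad B=0.
\end{equation}
To see this, write $B\gamma_{sj}=c_j\theta_j$. Then $\sum_jc_j\theta_j\rho_j\T=0$, so every $c_j$ vanishes and $B=0$.

\emph{Property (a).} Let $(C,e,x)$ lie in the kernel, and write $C_s=(A_s,B_s)$ with $A_s$ square. Every base vector is an eigenvector of $A_s-A_1$, so this matrix is scalar. After subtracting a trivial element, we may assume that all $A_s$ vanish. For each $j$, some $\gamma_{sj}$ is zero, and hence $x_j\in\R\theta_j$. It follows that $B_s\gamma_{sj}\in\R\theta_j$ for all $s$ and $j$, and \eqref{eq:resect} gives $B_s=0$. What remains is $e_{sj}\theta_j+x_j=0$, which describes a trivial element.

\emph{Property (b).} Write $\theta_{j_*}=a=(a_1,\dots,a_k)\T$ and take any $v\perp a$. With $\circ$ the entrywise product, set
\[
\lambda_{1j_*}=v,\qquad\lambda_{1,k+1}=-a\circ v,\qquad\lambda_{1j}=a\circ v-a_jv\quad(j\le k).
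\]
Put $\lambda_{2j}=-\lambda_{1j}$, and let all other vectors be zero. Each $\lambda_{1j}$ is orthogonal to $\theta_j$. The $l$th column of $\sum_j\lambda_{1j}\theta_j\T$ is $\lambda_{1l}+\lambda_{1,k+1}+a_lv=0$. Also, $\gamma_{1j}$ and $\gamma_{2j}$ vanish on these $k+2$ variables. Thus \eqref{eq:stress} holds. As $v$ ranges over $a^\perp$, $a\circ v$ ranges over $\mathbf1^\perp$. These two distinct hyperplanes span $\R^k$.
\end{proof}

Now consider the polynomial map
\[
\Psi(\theta,\gamma,c,G)=(c_{sj}G_sw_{sj})_{s\le S,\,j\le b},
\]
where the $c_{sj}$ are scalars and the $G_s$ are $r_s\times r_s$ matrices. Let $\mathcal V$ be the Zariski closure of its image over $\mathbb C$. By generic smoothness, there is a nonempty Zariski-open set of points $\xi$ such that $\Psi(\xi)$ is a smooth point of $\mathcal V$ and $d\Psi(\xi)$ maps onto the tangent space there. The set of all such points is invariant under rescaling the $c_{sj}$ and under left multiplication of the $G_s$ by invertible matrices. It therefore contains $\xi=(\theta,\gamma,1,I)$ for generic loadings. For this $\xi$, the rank of $d\Psi$ is locally constant, and
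\begin{equation}\label{eq:conn}
\Psi(\xi')=\Psi(\xi)\quad\Longrightarrow\quad\mathrm{range}\,d\Psi(\xi')\subseteq\mathrm{range}\,d\Psi(\xi),
\end{equation}
because the left range lies in the tangent space. This is the observation underlying \citet{connelly}. Note that the first $k$ coordinates of each component of $d\Psi(\xi)$ are given by $\cL$, with $C_s$ the first $k$ rows of the variation of $G_s$.

\begin{proof}[Proof of (i)]
Let $P$ be any alignment, with multipliers $a_{sj}$ and $a_{1j}=1$. Complete $P_s$ to an invertible matrix $Q_s$ by adding rows, and put $w'_{sj}=a_{sj}Q_sw_{sj}$. The first block of $w'_{sj}$ is $P_1w_{1j}$, which does not depend on $s$. Hence $w'$, $c'_{sj}=1/a_{sj}$ and $G'_s=Q_s^{-1}$ define a point $\xi'$ with $\Psi(\xi')=\Psi(\xi)$.

Varying $\gamma'_{sj}$ alone moves only the $(s,j)$ component of $\Psi$, and moves it along all of $\ker P_s$. For any stress, the array $(D_s\T\lambda_{sj})$ is orthogonal to the range of $d\Psi(\xi)$. By \eqref{eq:conn}, $D_s\T\lambda_{sj}\perp\ker P_s$. Lemma~\ref{lem:stress}(b) now gives $\ker P_s=\ker D_s$, so $P_s=H_sD_s$ with $H_s$ invertible. The $b\ge k+1$ generic vectors $\theta_j$ are eigenvectors of $H_1^{-1}H_s$ with positive eigenvalues. Hence $H_s=\tau_sH_1$ with $\tau_s>0$, and $P$ is trivial.

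It remains to prove stability. Let $F(P,a)$ be the array of differences in \eqref{eq:R}. On the domain of full-rank $P_s$ and positive $a_{sj}$, its zero set is the manifold
\[
\mathcal Z=\{P_s=\tau_sHD_s,\ a_{sj}=1/\tau_s\}.
\]
At $H=I$ and $\tau_s=1$, Lemma~\ref{lem:stress}(a) says that $\ker dF$ is the tangent space of $\mathcal Z$. The same holds at every point of $\mathcal Z$, since the substitution $(P_s,a_{sj})\mapsto(\tau_sHP_s,a_{sj}/\tau_s)$ multiplies $F$ by $H$. So the distance to $\mathcal Z$ is at most a multiple of $R$ near each point of $\mathcal Z$.

By compactness, there is a finite smallest constant $K(\Lambda)\ge0$ such that $\Delta\le K(\Lambda)R$ on the set specified in (A2). The function $K$ is nondecreasing, and it is semialgebraic by the Tarski--Seidenberg theorem. A semialgebraic function of one variable grows at most polynomially \citep[Section~2.6]{bcr}. This proves (A2) with $\zeta=0$.
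\end{proof}

\begin{proof}[Proof of (ii)]
A tuple $(C_s)$ extends to an element of $\ker\cL$ exactly when $C_sw_{sj}-C_1w_{1j}\in\R\theta_j$ for all $s$ and $j$. These are $(S-1)(k-1)b$ linear equations in $k\sum_sr_s$ unknowns. The trivial tuples have dimension $k^2+S-1$. So a nontrivial solution exists if
\[
(S-1)(k-1)b<(S-1)(k^2-1)+k\sum_sq_s.
\]
If only one $C_s$ is allowed to be nonzero, there are $(k-1)b$ equations, $kr_s$ unknowns and one trivial dimension. So a nontrivial solution also exists if $(k-1)b<k^2-1+kq_s$ for some $s$. Under the hypothesis, one of these inequalities holds.

Extend such a solution to a vector in $\ker d\Psi(\xi)$ by choosing the variations of the $\gamma_{sj}$. By the constant rank theorem, this vector is the velocity of a real curve in the fiber of $\Psi$ through $\xi$. Along the curve, $P_s=D_sG_s^{-1}$ is an alignment. Its velocity $(-C_s)$ is not tangent to the manifold of trivial alignments. Hence there are nontrivial alignments arbitrarily close to $(D_s)$, with multipliers close to one.

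Fix one of them, and let $\Sigma_s=\cov(u_{si})$. Add rows to $P_s$ to obtain $Q_s$ such that $Q_s\Sigma_s^{-1}Q_s\T$ is block diagonal with second block $I_{q_s}$. Then $u'_{si}=Q_s\iT u_{si}$ has uncorrelated blocks $f'_{si}$ and $h'_{si}$, and $\cov(h'_{si})=I$. Replacing $P_s$ by a suitable $\tau_sHP_s$ gives the other normalizations in (A1) and keeps the alignment nontrivial. Put $a_{sj}=1$ if $s=1$ or $j>b$, and for all $j\le p_s$ set
\[
w'_{sj}=a_{sj}Q_sw_{sj},\qquad \text{with link } t\mapsto m_{sj}(t/a_{sj}).
\]
This is a model of the form \eqref{eq:m}--\eqref{eq:eta} for the same data.

Suppose that $f'_{si}=Of_{si}$ for all $s$. Then the first block row of $Q_s\iT$ is $(O,0)$. Since $f'_{si}$ and $h'_{si}$ are uncorrelated, $Q_s\iT$ is block diagonal. Thus $P_s=OD_s$ for all $s$, a contradiction.
\end{proof}

\section{Analysis within one study}\label{app:one}

From now on, $c$ and $C$ are positive constants that depend only on $M$ and the fixed dimensions, and $\nu$ is large. We write $x\preceq x'$ for $x\le L^Cx'$, and put $\delta=\nu^{-1/2}$. With probability tending to one, $\max_{s,i}\|u_{si}\|\le R_0=C\sqrt{\log\nu}$, and all sample means and covariances of $(z_{si},f_{si},h_{si})$ are within $L\delta$ of their population values. We work on this event. In this appendix we drop $s$, and we identify a function of $u$ with its vector of values at $u_1,\dots,u_n$.

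\begin{Proposition}\label{prop}
Assume (A1), (C2)--(C4) and $n,p\le\nu^M$. With probability tending to one, there are a matrix $G$ with $G\T G=\cov(u_i)$ and numbers $c_j\in[L^{-3},L^2]$ such that
\[
\Big(\frac1n\sum_i\|\wh u_i-G\iT u_i\|^2\Big)^{1/2}+\max_j\|\wh w_j-c_jGw_j\|+\max_j\sd(\wh\eta_j-c_jw_j\T u)\preceq\delta.
\]
\end{Proposition}

Let $\E_1$ be expectation under the first normal component in (C2). Call a family $(\omega_l)$ of unit vectors \emph{admissible} if it consists of a single direction $w_j/\|w_j\|$ or of the $r+1$ directions of a good tuple.

\begin{Lemma}\label{lem:ridge}
With probability tending to one, the following holds for all admissible families, all $L^2$-Lipschitz functions $\psi_l$ and all $v\in\R^r$. With $\kappa_l=\E_1\psi_l'(\omega_l\T u)$,
\[
\Big\|v+\sum_l\kappa_l\omega_l\Big\|+\sum_l\sd\{\psi_l(\omega_l\T u)-\kappa_l\omega_l\T u\}
\le C\,\sd\Big\{v\T u+\sum_l\psi_l(\omega_l\T u)\Big\}+L^3\delta.
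\]
\end{Lemma}

\begin{proof}
Let $F$ be the function in braces on the right, minus its sample mean. Let $\rho_l$ be the residual of $\psi_l(\omega_l\T u)$ after projection onto affine functions under $\E_1$. By Stein's identity,
\[
F=a_0+a\T u+\sum_l\rho_l,\qquad a=v+\sum_l\kappa_l\omega_l,
\]
and $\rho_l$ is a $2L^2$-Lipschitz function of $\omega_l\T u$. Let $\|\cdot\|_*$ be the root mean square under the law of $u$. We first show that
\begin{equation}\label{eq:pop}
a_0^2+\|a\|^2+\sum_l\|\rho_l\|_*^2\le C\|F\|_*^2.
\end{equation}

Fix a normal component and standardize $u$ under it. The directions become unit vectors $e_l$, with Gram matrix $A$. For a good tuple, any $r$ of them have determinant at least $c$ in absolute value. Given $l$, cover the other $r\ge2$ vectors by two sets of size $r-1$, and let $x$ and $x'$ be unit normals to these sets. Then
\[
\Big|x\T\Big(\sum_{l'}t_{l'}e_{l'}e_{l'}\T\Big)x'\Big|=|t_l|\,|x\T e_l|\,|e_l\T x'|\ge c|t_l|.
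\]
So the entrywise square of $A$ has smallest eigenvalue at least $c$. By the Schur product theorem and the unit diagonal of $A$, the same bound holds for every higher entrywise power. For a single direction this is immediate.

The normalized Hermite polynomials of degree $m$ in the directions $e_l$ have the $m$th entrywise power of $A$ as their Gram matrix, and different degrees are orthogonal. Hence, under this component, the affine part of $F$ and the non-affine residual of each $\psi_l$ have norm at most $C\|F\|_*$. The first component gives the bound on $a_0$ and $a$. The residuals of $\psi_l$ under two components differ by an affine function. On the unit ball, where both densities exceed $c$, that function has norm at most $C\|F\|_*$, so its coefficients obey the same bound. Thus $\rho_l$ has norm at most $C\|F\|_*$ under every component, and \eqref{eq:pop} follows from (C2).

We now pass to the sample. Let $N=\lfloor n/(\log\nu)^2\rfloor$. For each $l$, divide the line into $N$ intervals of equal probability for $\omega_l\T u$. Let $Z(u)$ consist of $1$, $u$ and all the interval indicators multiplied by $\sqrt N$. Then $\|\E ZZ\T\|_{\rm op}\le C$, and $\|Z\|^2\le CN$ when $\|u\|\le R_0$. Replacing the coordinates $u$ by $u1\{\|u\|\le R_0\}$ changes $\E ZZ\T$ by $o(1)$ in operator norm. For any fixed $\epsilon\in(0,1)$, the matrix Bernstein inequality \citep[Theorem~5.4.1]{vershynin} therefore gives
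\begin{equation}\label{eq:bern}
\Big\|\frac1n\sum_iZ(u_i)Z(u_i)\T-\E ZZ\T\Big\|_{\rm op}\le\epsilon,
\end{equation}
outside an event of probability $CN\exp\{-c\epsilon^2(\log\nu)^2\}$. There are at most $\nu^C$ admissible families, so \eqref{eq:bern} holds for all of them. In particular, each interval has empirical mass at most $2/N$.

Let $\bar\rho_l$ be the conditional mean of $\rho_l$ given the interval. By the sub-Gaussian tails, the bounded intervals have total length at most $C\sqrt{\log\nu}$. On each unbounded interval, the conditional second moment of $\omega_l\T u$ is at most $C\log\nu$. The Lipschitz property then gives
\[
\|\rho_l-\bar\rho_l\|_*^2+\|\rho_l-\bar\rho_l\|_n^2\le C\chi^2,\qquad\chi^2=L^4(\log\nu)/N.
\]
Write $\bar F=a_0+a\T u+\sum_l\bar\rho_l=\vartheta\T Z$, so that $\|\vartheta\|^2=a_0^2+\|a\|^2+\sum_l\|\bar\rho_l\|_*^2$. By \eqref{eq:pop} and \eqref{eq:bern},
\[
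\|\vartheta\|^2\le C(\|\bar F\|_*^2+\chi^2)\le C(\|F\|_n^2+\epsilon\|\vartheta\|^2+\chi^2).
\]
For small $\epsilon$, this yields $\|\vartheta\|\le C(\|F\|_n+\chi)$. Finally, $\|\rho_l\|_n\le\sqrt2\|\bar\rho_l\|_*+C\chi$ and $C\chi\le L^3\delta$.
\end{proof}

Let $\mu_j=m_j(w_j\T u)$. Cauchy's estimate gives $m_j'\le M^2$, and (C3) gives $m_j'\ge L^{-1/2}$ on $[-MR_0,MR_0]$. We use two consequences. First, there is $\phi_j^*\in\Phi$, with slopes in $[L^{-1/2},L^{1/2}]$, such that $\phi_j^*(\mu_j)-w_j\T u$ is constant on the sample. Second, for $\phi\in\Phi$, Lemma~\ref{lem:ridge} applies to $\psi(t)=\phi\{m_j(\|w_j\|t)\}$, and
\begin{equation}\label{eq:c}
\kappa\omega=c_jw_j,\qquad c_j=\E_1(\phi\circ m_j)'(w_j\T u)\in[L^{-3},L^2].
\end{equation}
If $w_j=0$, we use any admissible direction and $c_j=1$.

\begin{Lemma}\label{lem:lin}
On the event of Lemma~\ref{lem:ridge}, take a good tuple, functions $\phi_l\in\Phi$ and a unit vector $(a_0,\dots,a_r)$. Let $\sigma=\sd\{\sum_la_l\phi_l(\mu_{j_l})\}$. Then there are $|t_l|\le L^3$ such that $\sd\{w_{j_l}\T u-t_l\phi_l(\mu_{j_l})\}\preceq\sigma+\delta$ for every $l$.
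\end{Lemma}

\begin{proof}
Lemma~\ref{lem:ridge} and \eqref{eq:c} give $c_l\in[L^{-3},L^2]$ with
\[
\Big\|\sum_la_lc_lw_{j_l}\Big\|+\sum_l|a_l|\,\sd\{\phi_l(\mu_{j_l})-c_lw_{j_l}\T u\}\le L^3(\sigma+\delta).
\]
If $\sigma+\delta\ge L^{-7}$, take $t_l=0$. Otherwise, goodness of the tuple gives, for each $l$,
\[
cL^{-3}\le\max_{l'}|a_{l'}c_{l'}|\le C(|a_lc_l|+L^{-4}).
\]
Thus $|a_lc_l|\ge cL^{-3}$ for all $l$, and $t_l=1/c_l$ has the required property.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Good tuples have distinct entries. The number of them inside $\cH$ has mean at least $cp^{r+1}$ and variance at most $Cp^{2r+1}$. So, with probability tending to one, $|\cH|\ge p/3$ and a fraction at least $c$ of $\cH^{r+1}$ is good.

\emph{Step 1.} A function that is holomorphic and bounded by $M$ in the Bernstein ellipse of parameter $\rho$ has a polynomial approximation of degree $D$ with uniform error at most $2M\rho^{-D}/(\rho-1)$ \citep[Theorem~8.2]{trefethen}. Take $\rho=1+c/\log\nu$ and $D=\lceil(\log\nu)^3\rceil$. Each $m_j$ is then within $1/\nu$ of a polynomial of degree $D$ on $[-C\log\nu,C\log\nu]$. Hence the matrix $\mu=(\mu_j)_{j\in\cH}$ is entrywise within $1/\nu$ of a matrix $B$ of rank at most $(D+1)^r\le L$.

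Let $Y=(y_j)_{j\in\cH}$, and let $Y_L$ be its best rank-$L$ approximation. Expanding $\|Y-Y_L\|^2\le\|Y-B\|^2$ gives
\[
\|Y_L-B\|\le2\sqrt{2L}\,\|Y-\mu\|_{\rm op}+2\|\mu-B\|.
\]
The entries of $Y-\mu$ are conditionally independent, centered and bounded. So $\|Y-\mu\|_{\rm op}\le C(\sqrt n+\sqrt p)$ with probability tending to one \citep[Theorem~4.4.5]{vershynin}. Therefore
\begin{equation}\label{eq:den}
\frac1{|\cH|}\sum_{j\in\cH}\|\wh\mu_j-\mu_j\|_n^2\preceq\delta^2.
\end{equation}

\emph{Step 2.} We claim that every subspace $\cU$ of dimension at most $r$ satisfies
\begin{equation}\label{eq:rig}
\max_{\|v\|=1}\dist(v\T u,\cU)\preceq Q(\cU)^{1/2}+\delta.
\end{equation}
By \eqref{eq:den} and Markov's inequality, there are a good tuple and $\phi_l\in\Phi$ with $\dist\{\phi_l(\mu_{j_l}),\cU\}\preceq Q(\cU)^{1/2}+\delta$ for all $l$. The projections of these $r+1$ vectors onto $\cU$ are linearly dependent. Applying Lemma~\ref{lem:lin} to that dependence bounds each $\dist(w_{j_l}\T u,\cU)$. Goodness of the tuple then gives \eqref{eq:rig}.

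Next we show that some candidate has small $Q$. A fraction at least $c$ of the tuples are good and satisfy $\max_l\|\wh\mu_{j_l}-\mu_{j_l}\|_n\preceq\delta$. One of them is drawn with probability tending to one. For this tuple, take a unit vector $(a_l)$ with $\sum_la_lw_{j_l}=0$. All $|a_l|$ are at least $c$, so $|a_l|\phi^*_{j_l}\in\Phi$. With the signs of the $a_l$, the minimum in Step 2 is therefore $\preceq\delta$. Lemma~\ref{lem:lin}, applied to the minimizer, shows that the resulting candidate satisfies $\dist(v\T u,\cU)\preceq\delta$ for all unit $v$. Using $\phi_j^*$ and \eqref{eq:den}, we get $Q(\cU)\preceq\delta^2$.

Thus $Q(\wh\cU)\preceq\delta^2$. The eigenvalues of $\cov(u_i)$ lie in $[c,C]$, so \eqref{eq:rig} forces $\dim\wh\cU=r$. Put $G_0=n^{-1}\sum_i\wh u_iu_i\T$. By \eqref{eq:rig}, the root mean square of $u_i-G_0\T\wh u_i$ is $\preceq\delta$, and so is $\|G_0\T G_0-\cov(u_i)\|$. Replace the positive factor in the polar decomposition of $G_0$ by $\cov(u_i)^{1/2}$. This gives $G$ and the first bound of the Proposition, for each of the two sets.

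\emph{Step 3.} Since $\|G\iT u_i\|\le\log\nu$, the first bound also holds for $\bar u_i$. Hence $\mu_j$ is within $L^C\delta$ of $(m_j(w_j\T G\T\bar u_i))_i$ in $\|\cdot\|_n$. By the polynomial approximation above, it is within $L^C\delta$ of the regression space, which has dimension at most $L$. For $j\notin\cH$, that space is conditionally independent of $y_j-\mu_j$. By Hoeffding's inequality and a union bound, all coordinates of all these noise vectors in an orthonormal basis of the space are at most $\log\nu$ in absolute value, with probability tending to one. So $\max_j\|\widetilde\mu_j-\mu_j\|_n\preceq\delta$.

\emph{Step 4.} Comparison with $\phi_j^*$ gives $\dist(\wh\eta_j,\wh\cU)\preceq\delta$ for every $j$. Also $\|\wh w_j\|\le L$. It follows that
\[
\sd\{\wh\phi_j(\mu_j)-(G^{-1}\wh w_j)\T u\}\preceq\delta.
\]
Lemma~\ref{lem:ridge} with one direction and $v=-G^{-1}\wh w_j$, together with \eqref{eq:c}, gives the other two bounds.
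\end{proof}

\section{Proofs of Theorems~\ref{th:rate} and~\ref{th:sel}}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
Apply Proposition~\ref{prop} in every study. Round $D_sG_s^{-1}$ to the grid and take $a_{sj}=c_{1j}/c_{sj}$. This choice is feasible and has $\wh R\preceq\delta$. Conversely, for any feasible $(P,a)$,
\begin{equation}\label{eq:transfer}
R\big((P_sG_s),(a_{sj}c_{sj}/c_{1j})\big)\preceq\wh R(P,a)+\delta,
\end{equation}
and the arguments on the left satisfy the restrictions of (A2) with $\Lambda=L^{10}$. Hence there are $H$ and $\tau_s>0$ such that
\[
\|\wh P_s-\tau_sHD_sG_s^{-1}\|\preceq\delta+\zeta.
\]
By (C1), $L^C(\delta+\zeta)\to0$ for every fixed $C$. So the singular values of $\tau_sH$ lie in $[c/L,CL]$. All matrices inverted below have singular values in $[L^{-C},L^C]$, and all eigenvalue gaps used are at least $L^{-C}$. Each operation therefore multiplies errors by at most $L^C$. We write $\approx$ for equality up to $L^C(\delta+\zeta)$, in root mean square over $i$ where appropriate.

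The matrix $G_s\T G_s$ is block diagonal, with blocks $\Sigma_{g}=\cov(g_{si})$ and $I_{q_s}$. Thus
\[
\wh P_s\wh u_{si}\approx\tau_sH\Sigma_g^{-1}g_{si},\qquad\wh P_s\wh P_s\T\approx\tau_s^2H\Sigma_g^{-1}H\T,
\]
and \eqref{eq:gh} gives $\wh g_{si}\approx\tau_s^{-1}H\iT g_{si}$. The last $q_s$ columns of $G_s$ form an orthonormal basis of the kernel of $D_sG_s^{-1}$. So $N_s\approx G_s(0,I_{q_s})\T O_s\T$ for an orthogonal $O_s$, and $\wh h_{si}\approx O_sh_{si}$.

Let $K$ consist of the last $q$ columns of $H\iT$. The regression on $z_{si}$ removes the term in $V\T z_{si}$ exactly, and the sample covariance of $z_{si}$ and $f_{si}$ is $\preceq\delta$. So $e_{si}\approx\tau_s^{-1}Kf_{si}$. The sample covariance of the $e_{1i}$ is then $\approx KK\T$, whence $\wh K\approx KO\T$ for an orthogonal $O$. It follows that $(\wh K\T\wh K)^{-1}\wh K\T e_{si}\approx\tau_s^{-1}Of_{si}$. Since $\tau_s>0$ and $\E\|f_{si}\|^2=q$, the rescaling gives $\wh f_{si}\approx Of_{si}$.

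In the last regression, the design is $\approx(z_{si},Of_{si},O_sh_{si})$, whose sample covariance has eigenvalues in $[c,C]$. Up to a constant, the response is $\approx c_{sj}\eta_{sij}$, uniformly in $j$. So the coefficients are $\approx c_{sj}(\beta_{sj},O\alpha_{sj},O_s\gamma_{sj})$. Dividing by $c_{sj}\ge L^{-3}$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sel}]
For every fixed $C$, eventually $L^C(\delta+\zeta)<t_\nu<L^{-C}$. At $r=r_s$, we showed that $Q(\wh\cU)\preceq\delta^2$. For a subspace of smaller dimension, the left side of \eqref{eq:rig} is at least $c$, so $Q\ge L^{-C}$. Thus $\wh r_s=r_s$.

With $k$ rows, the minimum of $\wh R$ is $\preceq\delta$. Now let $(P,a)$ be feasible with $k'>k$ rows. There is a unit vector $x\in\R^{k'}$ such that the first $k$ entries of $x\T P_1G_1$ vanish. The remaining entries have norm at least $c/L$. Let $X\in\R^{k\times k'}$ have orthonormal rows, the first being $x\T$. Then $\Delta\{(XP_sG_s)\}\ge c/L$. Multiplication by $X$ keeps the singular values in range and does not increase $\wh R$. So (A2) and the bound \eqref{eq:transfer}, which does not use the grid, give $\wh R(P,a)\ge L^{-C}$. Thus $\wh k=k$.

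Finally, $KK\T$ has rank $q$, and its nonzero eigenvalues are at least $L^{-C}$. Weyl's inequality gives $\wh q=q$.
\end{proof}

\section{Proofs of Theorems~\ref{th:low} and~\ref{th:one}}

\begin{proof}[Proof of Theorem~\ref{th:low}]
Fix a study $s$ with $\min(n_s,p_s)=\nu$. Let $F$ and $\wh F$ be its true and estimated $n_s\times q$ factor matrices.

Suppose first that $\nu=p_s$. Reveal the parameters, the specific factors and all $\eta_{sij}+\varepsilon_{sij}$. The counts then carry no further information about $F$. Conditionally, the rows of $F$ are independent normal vectors with covariance $(I+\sum_j\alpha_{sj}\alpha_{sj}\T)^{-1}$, whose eigenvalues are at least $(1+M^2p_s)^{-1}$. Let $\Pi$ project onto an $(n_s-q)$-dimensional space orthogonal to the columns of $\wh F$. For every $O$, we have $\|\wh F-FO\T\|^2\ge\|\Pi F\|^2$. The right side stochastically dominates $\chi^2_{q(n_s-q)}/(1+M^2p_s)$. So $\mathrm{Er}(\wh f)\ge c/p_s$ with probability tending to one.

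Suppose next that $\nu=n_s$. Multiply the arguments of the links in study $s$ by $1+t$, where $t=c/\sqrt{n_s}$. Let $\widetilde u_{si}$ be $u_{si}$ in the first model and $(1+t)u_{si}$ in the second, and define $\widetilde F$ accordingly. The conditional law of the data given $(\widetilde u_{si})$ is the same in both models. The two laws of $(\widetilde u_{si})$ have Kullback--Leibler divergence at most $Cn_st^2$. For small $c$, the joint laws are therefore within $1/10$ in total variation.

A loss below $t^2/64$ implies that $\|\wh F\|$ is at distance less than $t\sqrt{n_s}/8$ from $\|\widetilde F\|$ in the first model, and from $\|\widetilde F\|/(1+t)$ in the second. These two events are disjoint when $\|\widetilde F\|\ge\sqrt{n_s}/2$, which has probability tending to one. So the two probabilities of such a loss sum to at most $1.1+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:one}]
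(i) Write $\omega_j=(\alpha_j,\gamma_{1j},\dots,\gamma_{Sj})$. Take unit vectors $x$ and $x'$ at distance $t>0$. We can write $x=v+te/2$ and $x'=v-te/2$, where $\|e\|=1$, $v\perp e$ and $\|v\|\le1$. The set
\[
\{\omega:\ x\T\omega>t/(16M),\ \ \omega\T x'<0\}
\]
contains every $\omega$ with $e\T\omega\ge1/(4M)$ and $|v\T\omega|<t/(16M)$. Its probability is therefore at least $ct$. Intersections of two half-spaces form a class of finite VC dimension. By the $\epsilon$-net theorem \citep{hw}, with probability tending to one, every such set of probability at least $\zeta=(\log b)^2/b$ contains some $\omega_j$.

Let $(P,a)$ be as in (A2). Pad $P_s/\|P_s\|$ with zeros to get a unit vector $x_s$ such that $x_s\T\omega_j=P_sw_{sj}/\|P_s\|$. If $\|x_1-x_s\|\ge C\zeta$, then some $j$ has $P_1w_{1j}\ge c\|x_1-x_s\|/\Lambda$ and $P_sw_{sj}<0$. In all cases, therefore,
\[
t:=\max_s\|x_1-x_s\|\le C\{\Lambda R(P,a)+\zeta\}.
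\]
The supports of $x_1$ and $x_2$ can meet only in the first coordinate. So $x_1$ is within $\sqrt2\,t$ of a signed first coordinate vector, and every $x_s$ is within $3t$ of that same vector. Hence $\Delta(P)\le3\Lambda t$, which proves (A2). The rate follows from Theorem~\ref{th:rate}.

(ii) The $\alpha_j$ have a bounded density, so $\min_{j\le b}|\alpha_j|\ge1/(b\log b)$ with probability tending to one. Let $W$ rotate the first two coordinates of $\R^{r_1}$ by the angle $\varphi=1/(4Mb\log b)$. For $j\le b$, the first entry of $Ww_{1j}$ is within $|\alpha_j|/4$ of $\alpha_j$. So there is $a_j\in[1/2,2]$ such that $a_jWw_{1j}$ has first entry $\alpha_j$. Put $a_j=1$ for $j>b$. In study 1, use the factors $Wu_{1i}$, the loadings $a_jWw_{1j}$ and the links $t\mapsto m_{1j}(t/a_j)$. Leave the other studies as they are.

The data are unchanged, and (A1) holds because $\cov(u_{1i})=I$. Conditions (C2)--(C4) hold with a larger $M$. For (A2), apply the original inequality to $(P_1W,P_2,\dots,P_S)$ with multipliers $a_{sj}/a_j$, and use $\|P_1W-P_1\|\le\Lambda\varphi\le\Lambda\zeta$.

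With probability tending to one, the two shared factors of study 1 are at root mean square distance at least $\varphi/2$, for either choice of sign. On this event, any estimator has loss at least $\varphi^2/16$ in one of the two models.
\end{proof}

\end{document}
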